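\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fl}{\mathrm{fl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\umach}{\mathbf{u}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}
\begin{frontmatter}
\title{The cost of exact symmetry preservation in branch-free linear spectral
schemes: three symmetries are cheap, four can be quadratic}
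\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Isotypic spectral schemes keep the even and odd functions about one chosen
centre exactly invariant under rounding, at the cost of an FFT. We ask what it
costs to keep several symmetries at once, without testing which of them the
data have. We consider branch-free linear programs that apply an even Fourier
multiplier on a periodic grid of $N^d$ points, with $N$ a power of two. The
invariance must hold for every odd idempotent rounding that obeys the standard
relative error bound. For any family of symmetry classes defined by
translations, point reflections and sign changes, we determine the optimal
cost for generic multipliers, up to a constant factor and an additive FFT
term. It is the sum, over all wavenumbers, of the degree of a number field
generated by cross-ratios. Any three classes can therefore be kept at FFT
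cost, although our program for this may amplify rounding errors polynomially
in $N$. Four classes can rule out fast algorithms. In one dimension, keeping
the even and odd functions about both a grid point and the adjacent half-grid
point takes exactly $(N^2+8)/6$ multiplications for a generic multiplier, as
many as keeping every symmetry of the grid. The corresponding problem for
generic radial multipliers in $d$ dimensions costs $\Theta_d(N^{d+1})$. The
lower bounds persist when all additions and all multiplications by twiddle
factors are exact.
\end{abstract}

\begin{keyword}
symmetry preservation \sep floating-point arithmetic \sep spectral methods
\sep algebraic complexity \sep cross-ratio \sep four subspace problem
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Pseudo-spectral solvers for phase-field models such as the Allen--Cahn equation
\[
 \partial_tu=\kappa^2\Delta u-\gamma(u^3-u),\qquad x\in[-\pi,\pi)^d,
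\]
respect grid reflections, grid translations and the sign change in exact
arithmetic. Rounding spoils this, and an unstable asymmetric mode can turn the
tiny defect into a wrong steady state. Li, Quan, Tang and Yang~\cite{LQTY}
suppressed the defect with a filter. Li and Liu~\cite{LiLiu} prevented it from
arising, by transforming the even and odd parts of the field separately. Their
reflection backend comes in two versions, one centred at a grid point (Type~I)
and one at a half-grid point (Type~II). An unknown centre must first be located
from the data.

This suggests a question. \emph{Can a single fast routine keep the symmetries
about several centres exactly, without being told and without testing which of
them is present? For a given list of symmetries, what does the cheapest such
routine cost?} An odd pointwise nonlinearity respects all these symmetries
automatically, so the question concerns the Fourier multiplier. We answer it
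for branch-free linear programs whose exactness follows from the standard model
of sign-symmetric rounding (Definition~\ref{def:program}).

\paragraph{The core idea}
In the plane of wavenumbers $\pm k$, each reflection symmetry is a line. Three
lines can always be written as $x=0$, $y=0$ and $x=y$, and rounding respects
these three relations. A fourth line has the form $y=\lambda x$, where
$\lambda$ is a cross-ratio that no change of coordinates removes. For the even
and odd functions of Types~I and~II, suitably ordered,
\begin{equation}\label{eq:intro}
 \lambda=\sin^2(\pi k/N).
\end{equation}
For odd $k$ and $N$ a power of two, this number has degree $N/4$ over $\Q$. We
show that only rational relations survive rounding. A set of multiplications
that serves one mode must therefore be large enough to serve all its Galois
conjugates.

\paragraph{Main contributions}
To a family $\HH$ of groups of signed translations and point reflections we
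attach an integer $\deg\HH$, the sum over all wavenumbers of the degree of the
field of cross-ratios (Definition~\ref{def:deg}). In the model just described
we prove the following.
\begin{enumerate}
\item \textbf{A lower bound for every family:} For a generic even multiplier
 and every $N\ge3$, keeping the symmetries in $\HH$ takes at least $\deg\HH$
 multiplications (Theorem~\ref{thm:lower}). The program is not assumed to have
 any symmetric structure.
\item \textbf{Matching programs:} For $N$ a power of two and every even
 multiplier, $O(\deg\HH+N^d\log N^d)$ operations suffice
 (Theorem~\ref{thm:upper}).
\item \textbf{A threshold between three and four:} For $N$ a power of two, any
 three of these symmetry classes can be kept at FFT cost. In one dimension,
 Types~I and~II together take exactly $(N^2+8)/6$ multiplications for a
 generic multiplier, and so does oddness about four consecutive centres. A
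 quadratic lower bound also holds for an explicit fractional heat propagator
 (Corollary~\ref{cor:threshold}).
\item \textbf{Radial multipliers and coordinate mirrors:} For $N$ a power of
 two, three mirror symmetries per axis can be kept in $O_d(N^d\log N)$
 operations. Types~I and~II together cost $\Theta_d(N^{d+1})$ for a generic
 radial multiplier (Theorem~\ref{thm:mirror}).
\end{enumerate}
The lower bounds do not cover programs that compare numbers or that rely on
finer properties of a particular binary format. The upper bounds count
operations and do not claim the accuracy of the FFT
(Remarks~\ref{rem:scope} and~\ref{rem:accuracy}).

Reordering sums to retain a symmetry is established practice in finite-volume
codes~\cite{FAA}. Symmetric FFTs~\cite{Swarztrauber,HJT} save work on data
whose symmetry is known in advance. Our rounding model is a deterministic,
sign-symmetric version of that of Demmel, Dumitriu and Holtz~\cite{DDH}, who
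study the existence of accurate algorithms rather than their cost. Dawar and
Wilsenach~\cite{DW} prove lower bounds for circuits that are themselves
symmetric, whereas we constrain only the output on symmetric inputs. Counting
constants by transcendence degree goes back to Motzkin and Belaga
(see~\cite[Ch.~5]{BCS}), and Winograd~\cite{Winograd} showed that the cost of
convolution depends on the field of constants. The contrast between three and
four subspaces is classical~\cite{GP}. Cross-ratios of roots of unity govern a
similar threshold in discrete tomography~\cite{GG,HS}, and Sun~\cite{Sun}
recently showed that a cross-ratio can determine a communication capacity. We
know of no earlier lower bound on the cost of keeping symmetric subspaces
invariant under rounding.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:lower} proves the
lower bound and Section~\ref{sec:upper} constructs the matching programs.
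Section~\ref{sec:cons} works out the main cases and Section~\ref{sec:concl}
concludes. Three longer proofs are placed in the appendices.

%======================================================================
\section{Setting and the cross-ratio degree}\label{sec:setting}

\subsection{Symmetry classes and multipliers}
Let $N\ge3$, $X=\Z_N^d$ and $V=\R^X$. For $a,c\in X$ put
\[
 (T_au)(x)=u(x-a),\qquad (R_cu)(x)=u(c-x),\qquad
 \Gamma=\{\pm T_a,\ \pm R_c\}.
\]
Thus $R_c$ is the reflection through the point $c/2$. For $d=1$, $\Gamma$ is
the full symmetry group of the discretized equation. A \emph{symmetry class} is
the fixed space $\Fix(H)$ of a subgroup $H\le\Gamma$. We write $\Fix(g)$ when
$H$ is generated by $g$. For $d=1$, the Type~I classes of~\cite{LiLiu} are
$\Fix(\pm R_0)$ and the Type~II classes are $\Fix(\pm R_{-1})$.

Let $\omega=\mathrm e^{2\pi\mathrm i/N}$ and $e_k(x)=\omega^{k\cdot x}$. A
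\emph{multiplier} is a map $M$ with $Me_k=m_ke_k$, where $m_k=m_{-k}$ is real.
It commutes with $\Gamma$. We call $M$ \emph{generic on} a set $K=-K$ of
wavenumbers if the values $m_k$, one for each pair $\pm k$ in $K$, are
algebraically independent over $\Q$. We call it \emph{generic} if this holds
for the set of all wavenumbers. Almost every multiplier is generic.

\subsection{Roundings and programs}
Fix a rational unit roundoff $\umach\in(0,1)$. None of our bounds depends on
its value.

\begin{definition}[protecting program]\label{def:program}
A \emph{rounding} is a map $\fl:\R\to\R$ with
\[
 \fl(-x)=-\fl(x),\qquad \fl(\fl(x))=\fl(x),\qquad |\fl(x)-x|\le\umach|x|.
\]
Its fixed points are the \emph{machine numbers}. A \emph{program} is a finite
list of instructions $v=\fl(av'+v'')$, where $a$ is a real constant. Each
operand, and each output, is zero or, up to sign, an input or an earlier
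result. An instruction is a \emph{multiplication} if $a\ne\pm1$, and it is
\emph{essential} if $a$ is transcendental.

A program \emph{computes} $M$ if it returns $Mu$ when $\fl$ is the identity. It
\emph{protects} a subspace $U$ if, for every rounding, it maps all machine
vectors of $U$ into $U$. It protects a family $\HH$ of groups if it protects
$\Fix(H)$ for each $H\in\HH$.
\end{definition}

The instructions include addition, scaling and fused multiply--add. The FFT and
the channel transforms of~\cite{LiLiu} are programs in this sense. Write
$\oplus$ and $\ominus$ for rounded addition and subtraction. For machine
vectors $v,w$, a signed permutation $g$ and a program $P$ we have
\begin{equation}\label{eq:laws}
\begin{gathered}
 v\oplus w=w\oplus v,\qquad g(v\oplus w)=gv\oplus gw,\\
 v\oplus0=v,\qquad v\ominus v=0,\qquad P(-v)=-P(v).
\end{gathered}
\end{equation}
Our constructions use only these identities. They hold in IEEE round-to-nearest
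arithmetic, also with rounded constants, provided no overflow occurs and the
sign of zero is ignored. When we say that a program \emph{commutes} with $g$,
we mean that it does so for every rounding. Linear combinations and odd
pointwise maps, evaluated sign-symmetrically, commute with all signed
permutations. A time step built from these and from multipliers therefore
protects every class that its multiplier programs protect.

\subsection{Lines in the Fourier planes}
Let $V_k$ be the complex span of $e_k$ and $e_{-k}$, and suppose $2k\ne0$. A
signed translation fixes either all of $V_k$ or only $0$. A signed reflection
$sR_c$ fixes the line spanned by $e_k+ze_{-k}$ with \emph{slope}
$z=s\,\omega^{k\cdot c}$. Hence the fixed space of $H\le\Gamma$ in $V_k$ is
$0$, a line, or $V_k$. The cross-ratio $\lambda$ of four distinct slopes is
given by either of the equivalent formulas
\begin{equation}\label{eq:cr}
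 \lambda=\frac{(z_1-z_3)(z_2-z_4)}{(z_1-z_2)(z_3-z_4)},\qquad
 1-2\lambda=\frac{(z_1+z_2)(z_3+z_4)-2(z_1z_2+z_3z_4)}{(z_1-z_2)(z_3-z_4)}.
\end{equation}
It is real, because the slopes lie on a circle.

\begin{definition}[degree of a family]\label{def:deg}
Let $\HH$ be a family of subgroups of $\Gamma$. For $2k\neq0$ let $Z_k$ be the
set of slopes of the lines that occur as fixed spaces in $V_k$ of members of
$\HH$. For $2k=0$ let $Z_k=\emptyset$. Let $\mathbb K_k\subset\Q(\omega)$ be
the field generated by all cross-ratios of $Z_k$, so that $\mathbb K_k=\Q$ if
$|Z_k|\le3$. Put
\[
 \delta_k=[\mathbb K_k:\Q],\qquad \deg\HH=\sum_{k\in\Z_N^d}\delta_k .
\]
\end{definition}

%======================================================================
\section{Why four symmetries can be expensive: the lower bound}\label{sec:lower}

\subsection{Only rational relations survive rounding}
A \emph{system} is a finite-dimensional complex vector space $E$ with a list of
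subspaces $(E_H)_{H\in\HH}$. A \emph{morphism} $E\to E'$ is a linear map that
sends each $E_H$ into $E'_H$. A system is \emph{rational} if $E=\CC^r$ and
every $E_H$ is spanned by rational vectors. The space $V_\CC=\CC^X$ with the
complexified fixed spaces is a rational system.

We use two standard facts. First, if morphisms $E'\to E\to E'$ compose to an
isomorphism, then $E'$ is a direct summand of $E$. Second, every system is a
direct sum of indecomposable systems, unique up to order and isomorphism. This
is the Krull--Schmidt theorem for quiver representations~\cite{Schiffler}.

A \emph{derivation} is an additive map $D:\R\to\R$ with $D(xy)=xDy+yDx$.
Derivations vanish on algebraic numbers, and their values on an algebraically
independent set can be prescribed freely. We apply them to matrices entrywise.
The spectral projectors have algebraic entries, so if $M$ is a multiplier then
$DM$ is the multiplier with symbol $Dm_k$.

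\begin{lemma}[rational factorization]\label{lem:factor}
Let $\HH$ be any family of groups of signed permutations of $X$. Suppose that a
program with $r$ essential multiplications computes $M$ and protects $\HH$.
Then there are finitely many rational systems $E^f$ with $\sum_f\dim E^f=r$,
morphisms $\mathsf L_f:V_\CC\to E^f$ and $\mathsf W_f:E^f\to V_\CC$ with real
matrices, and real numbers $a_f$, such that
\begin{equation}\label{eq:factor}
 DM=\sum_f(Da_f)\,\mathsf W_f\mathsf L_f\qquad\text{for every derivation }D.
\end{equation}
\end{lemma}

The proof is in \ref{app:factor}. The coordinates of $E^f$ are the
multiplications that use the constant $a_f$, up to algebraic scaling and shift.
The subspace $E^f_H$ records which of them have zero, equal or opposite
operands when the input lies in $\Fix(H)$.

\subsection{Galois conjugation and the operation count}

\begin{theorem}[cross-ratio lower bound]\label{thm:lower}
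Let $N\ge3$, let $\HH$ be a family of subgroups of $\Gamma$, and let $M$ be a
multiplier that is generic on $K$. Every program that computes $M$ and protects
$\HH$ has at least $\sum_{k\in K}\delta_k$ essential multiplications. In
particular it has at least $\deg\HH$ of them if $M$ is generic.
\end{theorem}

\begin{proof}
Take the systems of Lemma~\ref{lem:factor} and put $E=\bigoplus_fE^f$. We bound
$\dim E$ by counting indecomposable summands. Each $V_k$ is $\Gamma$-invariant,
so $V_\CC$ is the direct sum of the systems $V_k$ over the pairs $\pm k$. Let
$K_0=\{k\in K:|Z_k|\le2\}$ and $K_1=K\setminus K_0$.

For $k\in K_0$ we have $\delta_k=1$, and $V_k$ is a sum of one-dimensional
systems. Choose $D$ with $Dm_k=1$ on $K$. By~\eqref{eq:factor}, the identity of
$\sum_{k\in K_0}V_k$ factors through $E$. Hence $E$ has at least $|K_0|$
one-dimensional summands.

Now let $k\in K_1$. A linear map of a plane with three invariant lines is
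scalar. So every endomorphism of $V_k$ is scalar, and $V_k$ is indecomposable.
For $j$ coprime to $N$, let $\sigma_j$ be an automorphism of $\CC$ with
$\sigma_j\omega=\omega^j$. Applied entrywise, it preserves rational subspaces,
maps $V_k$ onto $V_{jk}$, and replaces each slope $z$ by $\sigma_jz$. Therefore
$V_{jk}\cong V_{j'k}$ if and only if some M\"obius map sends $\sigma_jz$ to
$\sigma_{j'}z$ for all $z\in Z_k$. This happens if and only if $\sigma_j$ and
$\sigma_{j'}$ agree on $\mathbb K_k$. The systems $V_{jk}$ thus form a set
$\mathcal O_k$ of exactly $\delta_k$ isomorphism classes. Conjugation by
$\sigma_j$ preserves isomorphisms, so two such sets are equal or disjoint.

Let $\beta_f(k)$ be the scalar obtained by restricting $\mathsf W_f\mathsf L_f$
to $V_k$ and projecting back to $V_k$. By~\eqref{eq:factor},
\begin{equation}\label{eq:span}
 Dm_k=\sum_f(Da_f)\,\beta_f(k).
\end{equation}
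If $\beta_f(k)\ne0$, then $V_k$ is a summand of $E^f$. Since $E^f$ is rational,
conjugation by the $\sigma_j$ then shows that \emph{every} class in
$\mathcal O_k$ occurs in $E^f$.

Fix one of these sets $\mathcal O$, and let $\nu$ be the number of pairs
$\pm k$ in $K_1$ with $\mathcal O_k=\mathcal O$. On these pairs the left side
of~\eqref{eq:span} can be any vector of $\R^\nu$. So at least $\nu$ of the
functions $\beta_f$ do not vanish identically on them. Each class in
$\mathcal O$ therefore occurs at least $\nu$ times in $E$. These summands have
total dimension at least
\[
 2\nu|\mathcal O|=\sum_{k\in K_1:\ \mathcal O_k=\mathcal O}\delta_k .
\]
By the Krull--Schmidt theorem we may add the contributions of the different
sets $\mathcal O$ and of the one-dimensional summands.
\end{proof}

\begin{remark}[what does not help]\label{rem:robust}
The run constructed in \ref{app:factor} commits errors only in essential
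multiplications. The bound therefore survives if all additions and all
multiplications by algebraic constants are exact and free. Error-free Fourier,
cosine and sine transforms would not remove it. Nor does it help to merge the
multiplier with a polynomial nonlinearity. If instructions $\fl(v'v''+v''')$
are also allowed, the bound holds with $M$ the derivative at $u=0$ of the exact
map, as shown at the end of \ref{app:factor}.
\end{remark}

\begin{remark}[genericity]
Stored multipliers are rational, but this does not evade the bound. Apart from
their constants, there are finitely many programs with fewer than $\deg\HH$
instructions. A run evaluates $\fl$ at finitely many points, so protection is a
first-order condition on the constants. By the Tarski--Seidenberg theorem, the
symbols that admit so short a protecting program form a semialgebraic set. This
set contains no generic symbol, so it has empty interior and lies in an
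algebraic hypersurface.
\end{remark}

\begin{remark}[scope]\label{rem:scope}
With comparisons, a code can test which classes contain the input, run an
ordinary FFT, and impose those symmetries on the output. This is a filter, and
the theorem says nothing against it. Moreover, the rounding used in the proof
is adversarial and need not be monotone. The theorem does not exclude a fast
program whose exactness depends on further properties of a specific IEEE
format.
\end{remark}

%======================================================================
\section{Protecting schemes of matching cost}\label{sec:upper}

In this section $N\ge4$ is a power of two. We first reduce the problem to
one-dimensional anti-periodic blocks and then treat each block by one of three
constructions.

\subsection{Splitting into anti-periodic blocks}\label{sec:split}
The following recursion repeats the half-period butterfly of~\cite{LiLiu} as
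long as possible. In exact arithmetic it is the decomposition that underlies
polynomial transforms~\cite{Nussbaumer}.

Let $\mathcal T=\{\pm T_a\}$, and let $G\le\mathcal T$ be a subgroup with
$-I\notin G$. Conjugation by an element of $\Gamma$ either fixes or inverts
every element of $\mathcal T$, so $\Fix(G)$ is $\Gamma$-invariant. Its
dimension is $N^d/|G|$, and we store one value per $G$-orbit of grid points.
Start from $G=\{I\}$. Whenever some $t\in\mathcal T\setminus(G\cup-G)$
satisfies $t^2\in G$, split
\[
 u\ \longmapsto\ (u\oplus tu,\ u\ominus tu)
 \in\Fix(\langle G,t\rangle)\times\Fix(\langle G,-t\rangle),
\]
and continue with both parts. The corresponding merge is
$(v,w)\mapsto v\oplus w$. Since $t=t^{-1}$ on $\Fix(G)$, both steps commute
with $\Gamma$ by~\eqref{eq:laws}. There are at most $\log_2N^d$ levels, and
each costs at most $N^d$ additions in either direction. The resulting factors
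of two are absorbed into the multiplier.

When no split is possible we call $\Fix(G)$ a \emph{block}. Then $-I$ is the
only involution of the abelian $2$-group $\mathcal T/G$, so this group is
cyclic. Let $n$ be its order and $S$ a generator. The coordinates
$v_j=(S^{-j}v)(0)$ are signed grid values, and they identify the block with
\[
 B_n=\{v:\Z\to\R:\ v_{j+n/2}=-v_j\},\qquad (Sv)_j=v_{j-1}.
\]
Signed translations act as powers of $S$. Signed reflections act as
$\rho_c=S^c\rho_0$, where $(\rho_cv)_j=v_{c-j}$ and $c\in\Z_n$. A real
polynomial $A$ in $S$ is called a \emph{convolution}. We write $\widetilde A$
for a fixed FFT program that computes it in $O(n\log n)$ instructions. On a
block, $M$ is a convolution that commutes with $\rho_0$. For $n=2$ it is a
single multiplication, so assume $n\ge4$.

If some element of $H\le\Gamma$ acts on the block as $S^c\neq I$, then a power
of it acts as $-I$, and $H$ fixes only $0$. Otherwise $H$ acts trivially or as
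a group $\{I,\rho_c\}$. Let $C\subset\Z_n$ be the set of \emph{centres} $c$
that arise in this way from $\HH$. Every program protects $0$ and $B_n$, so it
remains to protect $\Fix(\rho_c)$ for $c\in C$.

The complexified block is spanned by $n/2$ of the $e_k$. For each of them
$Se_k=\zeta_k^{-1}e_k$, where $\zeta_k$ is a primitive $n$th root of unity, and
$Z_k=\{\zeta_k^c:c\in C\}$. These sets are Galois conjugate, so $\delta_k$ has
a common value $\delta$ on the block. Note also that $S^c-S^{c'}$ is invertible
whenever $c\ne c'$ in $\Z_n$.

\subsection{Three centres}
Let $c_1,c_2,c_3\in\Z_n$ be distinct. Put $S_i=S^{c_i}$,
$\rho_*=S_1S_2S_3\rho_0$ and
\begin{equation}\label{eq:theta}
 \Theta=\sum_{i}S_i^{-1}(S_j-S_l)
 =-(S_1-S_2)(S_2-S_3)(S_3-S_1)(S_1S_2S_3)^{-1}.
\end{equation}
Here and in Algorithm~\ref{alg:three}, $(i,j,l)$ runs over the cyclic
permutations of $(1,2,3)$. The product form shows that $\Theta$ is invertible
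and that $\rho_0\Theta\rho_0=-\Theta$.

\begin{algorithm}[ht]
\caption{Three-centre multiplier on $B_n$}\label{alg:three}
\begin{algorithmic}[1]
\Require $v\in B_n$ and a program $\widetilde A$ for $A=\tfrac12M\Theta^{-1}$
\State $p_i\gets S_iv\oplus S_jS_l\rho_0v$ \quad for $i=1,2,3$
\State $x_i\gets p_j\ominus p_l$ \quad for $i=1,2,3$
\State $w_i\gets\widetilde A(x_i)$ and $y_i\gets w_i\ominus\rho_*w_i$ \quad for $i=1,2,3$
\Ensure $y=(S_1^{-1}y_1\oplus S_2^{-1}y_2)\oplus S_3^{-1}y_3$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[three centres]\label{prop:three}
Algorithm~\ref{alg:three} computes $M$ in $O(n\log n)$ instructions and
protects $\Fix(\rho_{c_i})$ for $i=1,2,3$.
\end{proposition}

\begin{proof}
The cost is three calls of $\widetilde A$ and $O(n)$ additions. In exact
arithmetic $\rho_*p_i=p_i$ and $x_i=(S_j-S_l)(v-S_i\rho_0v)$. Since $A$
anticommutes with $\rho_*$, we get $y_i=2Ax_i$. The terms in $\rho_0v$ cancel
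from $\sum_iS_i^{-1}x_i$, which equals $\Theta v$. Hence $y=Mv$.

Now take any rounding and suppose $S_i\rho_0v=v$. Then
$p_j=S_jv\oplus S_lv=p_l$. By~\eqref{eq:laws} it follows that $x_i=0$ and
$x_l=-x_j$, and then that $y_i=0$ and $y_l=-y_j$. One of the three final terms
vanishes, so their bracketing is irrelevant and
\[
 y=S_j^{-1}y_j\ominus S_l^{-1}y_j .
\]
Step~3 guarantees $\rho_*y_j=-y_j$ exactly. Finally
$\rho_{c_i}S_j^{-1}=S_l^{-1}\rho_*$ and $\rho_{c_i}S_l^{-1}=S_j^{-1}\rho_*$, so
$\rho_{c_i}y=y$.
\end{proof}

\subsection{Harmonic quadruples and equally spaced centres}
For a program $P$ and an involutive signed permutation $\rho$, define the
\emph{doubled} program
\begin{equation}\label{eq:double}
 P^\rho(v)=P(v)\oplus\rho P(\rho v).
\end{equation}
By~\eqref{eq:laws} it commutes with $\rho$. It also commutes with every group
of signed permutations that commutes with $P$ and is normalized by $\rho$.

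Call $C$ \emph{harmonic} if it consists of four distinct elements
$c_0,\ c_0+n/2,\ c_0+c,\ c_0-c$.

\begin{proposition}[harmonic quadruples]\label{prop:harm}
If $C$ is harmonic, some program with $O(n\log n)$ instructions computes $M$ on
$B_n$ and protects the four corresponding fixed spaces.
\end{proposition}

\begin{proof}
Put $\rho=\rho_{c_0}$ and $Q=S^c$. The four reflections are $\pm\rho$ and
$Q^{\pm1}\rho$, and $Q^2\ne I$. Let $A=\tfrac12M(I-Q^2)^{-1}$ and define
\[
 P(v)=w\oplus Q^{-1}\rho w,\qquad w=\widetilde A(v\ominus Q\rho v).
\]
Since $\rho A\rho=-Q^2A$, in exact arithmetic $P=2A(I-Q\rho)$ and
$\rho P\rho=-2A(Q^2-Q\rho)$. Thus $P^\rho$ computes $M$.

For every rounding, $P$ vanishes on $\Fix(Q\rho)$ and takes its values in
$\Fix(Q^{-1}\rho)$. These two spaces are exchanged by $\rho$. On either of
them, one term of~\eqref{eq:double} is therefore zero and the other lies in the
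same space as $v$. The spaces $\Fix(\pm\rho)$ are protected because $P^\rho$ is
odd and commutes with $\rho$.
\end{proof}

\begin{proposition}[equally spaced centres]\label{prop:part}
Suppose $C$ lies in a coset $c_0+(n/L)\Z_n$, where $L\ge2$ divides $n$. Some
program with $O(nL+n\log n)$ instructions computes $M$ on $B_n$ and commutes
with $\rho_c$ for all $c\in C$.
\end{proposition}

\begin{proof}
We use sectioned convolution~\cite{Stockham}. Put $p=n/L$ and
$v^{(b)}=(v_{bp},\dots,v_{bp+p-1})$, so that $v^{(b+L/2)}=-v^{(b)}$. There are
$p\times p$ Toeplitz matrices $A_r$ with
\[
 (\tfrac12Mv)^{(b)}=\sum_{r=0}^{L/2-1}A_rv^{(b-r)}
 =\mathsf G\sum_{r=0}^{L/2-1}\mathsf D_r\,\mathsf Fv^{(b-r)} .
\]
The second form comes from embedding each $A_r$ in a circulant of order $2p$.
Here $\mathsf F$ is a zero-padded DFT, $\mathsf D_r$ is diagonal, and
$\mathsf G$ is a truncated inverse DFT. Complex numbers are stored as pairs of
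reals, and the real part is taken at the end.

Compute each $\mathsf Fv^{(b)}$ once, and use the same instructions in the same
order for every $b=0,\dots,L/2-1$. The cost is $O(Lp\log2p+L^2p)$. Because
programs are odd, the same rounded formula then holds for all $b\in\Z$. So the
program commutes with $S^p$. Doubling it with $\rho_{c_0}$ gives the claim.
\end{proof}

\subsection{Core guarantees}
The three constructions suffice because of the following arithmetic fact,
proved in \ref{app:tri}. Rational cross-ratios of roots of unity were
classified by Gardner and Gritzmann~\cite{GG}; we need a bound on the degree.

\begin{lemma}[degree of the cross-ratio field]\label{lem:tri}
Suppose $|C|\ge4$ and $C$ is not harmonic. Let $L$ be the order of the subgroup
of $\Z_n$ generated by the differences of elements of $C$. Then
$\delta\ge L/8$.
\end{lemma}

\begin{theorem}[matching upper bound]\label{thm:upper}
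Let $N\ge4$ be a power of two and let $\HH$ be a family of subgroups of
$\Gamma$. Every multiplier is computed by a program that protects $\HH$ and has
$O(\deg\HH+N^d\log N^d)$ instructions. The implied constant is absolute.
\end{theorem}

\begin{proof}
Split into blocks as in Section~\ref{sec:split}, and consider a block with
$n\ge4$. If $|C|\le3$, enlarge $C$ to three elements and use
Proposition~\ref{prop:three}. If $C$ is harmonic, use
Proposition~\ref{prop:harm}. Otherwise use Proposition~\ref{prop:part}, where
$L\le8\delta$ by Lemma~\ref{lem:tri}. In each case the block costs
$O(n\delta+n\log n)$ instructions. It has dimension $n/2$ and contributes
$n\delta/2$ to $\deg\HH$. Summing over the blocks gives the bound.
\end{proof}

\begin{proposition}[full equivariance]\label{prop:full}
Let $N\ge4$ be a power of two, and let $n_k$ be the order of $k$ in $\Z_N^d$.
Every multiplier is computed by a program that commutes with $\Gamma$, has
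$O_d(N^{d+1})$ instructions, and has at most $\sum_k\max(1,n_k/4)$
multiplications.
\end{proposition}

\begin{proof}
On a block with $n\ge4$ we have $S^{n/4}+S^{-n/4}=0$, so
\[
 (Mv)_j=a_0v_j+\sum_{r=1}^{n/4-1}a_r(v_{j+r}+v_{j-r})
\]
for suitable constants $a_r$. Evaluating this in the same order for every $j$
commutes with $S$ and $\rho_0$. It takes $n/4$ multiplications for each of the
$n/2$ outputs, and the $n/2$ wavenumbers of the block have order $n$. A block
with $n=2$ takes one multiplication. Splitting and merging take none.
\end{proof}

\begin{remark}[accuracy]\label{rem:accuracy}
Propositions~\ref{prop:three} and~\ref{prop:harm} invert differences of shifts.
By~\eqref{eq:theta}, $\|\Theta^{-1}\|_2\le(2\sin(\pi/n))^{-3}\le n^3/64$, and
the order $n^3$ is attained for consecutive centres. These programs keep the
symmetries exactly, but they may amplify other rounding errors by a polynomial
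factor in $n$. Propositions~\ref{prop:part} and~\ref{prop:full} involve no such
inverse.
\end{remark}

%======================================================================
\section{Consequences in one and several dimensions}\label{sec:cons}

\subsection{The threshold between three and four}

\begin{corollary}[three versus four]\label{cor:threshold}
Let $N\ge4$ be a power of two.
\begin{enumerate}
\item[(i)] For any three subgroups of $\Gamma$, every multiplier has a program
 with $O(N^d\log N^d)$ instructions that protects all three.
\item[(ii)] Let $d=1$ and let $M$ be generic. The least number of
 multiplications in a protecting program for $M$ is exactly $(N^2+8)/6$ for
 each of the following lists:
 \begin{enumerate}
 \item[(a)] the four classes $\Fix(\pm R_0)$, $\Fix(\pm R_{-1})$ of Types~I
  and~II;
 \item[(b)] the four odd classes $\Fix(-R_c)$, $c=0,1,2,3$;
 \item[(c)] all symmetry classes.
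 \end{enumerate}
\item[(iii)] Let $d=1$ and $m_k=\exp(-\tau|k|^{3/2})$ for $|k|\le N/2$, where
 $\tau>0$ is algebraic. For each list in~(ii), a protecting program has at
 least $(\pi^{-2}-o(1))N^2$ multiplications.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $|Z_k|\le3$ for all $k$, so $\deg\HH=N^d$.

(ii) Let $k$ have order $n\ge4$, and put $\zeta=\omega^k$ and
$\theta=2\pi k/N$. In~(a) the slopes are $1,-1,\bar\zeta,-\bar\zeta$. Then
\eqref{eq:cr} gives $1-2\lambda=\cos\theta$, which is~\eqref{eq:intro}. In~(b)
the slopes are $-1,-\zeta,-\zeta^2,-\zeta^3$, and $\lambda=2+2\cos\theta$. All
slopes are $n$th roots of unity and all cross-ratios are real. In all three
cases, therefore, $\mathbb K_k=\Q(\cos\theta)$ and $\delta_k=n/4$. There are
$n/2$ wavenumbers of order $n$, so
\[
 \deg\HH=2+\sum_{n=4,8,\dots,N}\frac{n^2}8=\frac{N^2+8}6 .
\]
Theorem~\ref{thm:lower} gives the lower bound, and Proposition~\ref{prop:full}
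attains it.

(iii) Let $K$ be the set of odd squarefree integers $k$ with $|k|<N/2$. It has
$(4\pi^{-2}+o(1))N$ elements, each with $\delta_k=N/4$. The numbers
$\tau k\sqrt k$ for positive $k\in K$ are algebraic and linearly independent
over $\Q$. By the Lindemann--Weierstrass theorem, $M$ is generic on $K$. Now
apply Theorem~\ref{thm:lower}.
\end{proof}

Table~\ref{tab:compare} collects these and two further cases. In its second row
the slopes are $1,-1,z,\bar z$, whose cross-ratio is $1/2$ when they are
distinct. So not every quadruple is expensive. In the third row the slopes
depend only on $k$ modulo $L$, and the computation in~(ii) applies with $L$ in
place of $N$.

\begin{table}[ht]
\centering
\caption{Degrees of some families for $d=1$ and $N$ a power of two. For a
generic multiplier, the optimal instruction count lies between $\deg\HH$ and
$O(\deg\HH+N\log N)$.}\label{tab:compare}
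\begin{tabular}{ll}
\toprule
symmetry classes & $\deg\HH$\\
\midrule
any three classes & $N$\\
even and odd about $0$, even about $\pm c/2$ & $N$\\
$\Fix(-R_c)$ for all $c\in(N/L)\Z_N$, with $4\le L\mid N$ & $N(L^2+8)/(6L)$\\
odd about four consecutive centres & $(N^2+8)/6$\\
Types I and II together & $(N^2+8)/6$\\
all classes & $(N^2+8)/6$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Coordinate mirrors and radial multipliers}
In several dimensions, the schemes of~\cite{LiLiu} use the \emph{mirrors}
$R_{i,c}$, which replace $x_i$ by $c-x_i$ and leave the other coordinates
unchanged. Their multipliers are \emph{radial}: $m_k$ depends only on $|k|^2$,
where $k\in(-N/2,N/2]^d$. Call a radial multiplier \emph{generic radial} if its
values at distinct radii are algebraically independent. Such a multiplier has
only $O_d(N^2)$ parameters, yet the same threshold appears.

\begin{theorem}[mirror symmetries]\label{thm:mirror}
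Let $N\ge4$ be a power of two and let $M$ be radial.
\begin{enumerate}
\item[(i)] Choose three signed mirrors $\pm R_{i,c}$ for each axis $i$. Some
 program with $O_d(N^d\log N)$ instructions computes $M$ and protects their
 fixed spaces, hence also all intersections of these spaces.
\item[(ii)] If $M$ is generic radial, every program that computes $M$ and
 protects $\Fix(\pm R_{i,0})$ and $\Fix(\pm R_{i,-1})$ for all $i$ has at least
 $N^{d+1}/8$ multiplications.
\item[(iii)] Some program with $O_d(N^{d+1})$ instructions computes $M$ and
 commutes with all translations and all mirrors.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:mirror}. Part~(i) covers, for example, fields that are
odd in every variable about any one of three prescribed grid or half-grid
points.

%======================================================================
\section{Conclusions}\label{sec:concl}

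For branch-free linear programs under sign-symmetric rounding, the cost of
keeping a family of translation and point-reflection symmetries is an
arithmetic invariant of the family. On power-of-two grids and for generic
multipliers it equals $\deg\HH$, up to a constant factor and one FFT. Within
this model, Types~I and~II cannot be merged into one backend of FFT cost. Three
candidate centres of odd symmetry can be served at FFT cost without locating
the true one, while four consecutive centres in one dimension are as expensive
as all of them.

Three questions remain open. We do not know whether three centres can be
protected with the accuracy of the FFT as well as its speed. We have no
matching upper bound for general $N$. Finally, the values of the heat symbol
$\exp(-\tau|k|^2)$ are algebraically dependent, and our method gives no
quadratic bound for that particular multiplier.

%======================================================================
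\appendix
\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

Let $\mathbb A$ be the field of real algebraic numbers, and let $\mathbb F$ be
the countable field generated by $\mathbb A$ and the constants of the program.
Write instruction $g$ as $v_g=\fl(z_g)$, where $z_g=a_gv'_g+v''_g$.

\paragraph{The factorization}
Call two transcendental constants $a,a'$ equivalent if $a'=\alpha a+\beta$ with
$\alpha,\beta\in\mathbb A$. This partitions the essential instructions into
sets $f$. For each $f$ choose a representative constant $a_f$, and write
$a_g=\alpha_ga_f+\beta_g$ for $g\in f$.

In exact arithmetic, $\alpha_gv'_g$ is a linear form $\ell_g$ in the input. Let
$w_g\in V$ be the change in the exact output caused by adding $1$ to the result
of $g$. Both $\ell_g$ and $w_g$ have coefficients in $\mathbb F$. Let
$E^f=\CC^f$, with one coordinate per instruction in $f$, and put
\[
 \mathsf L_fu=(\ell_g(u))_{g\in f},\qquad \mathsf W_fx=\sum_{g\in f}x_gw_g .
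\]
The entries of $M$ are integer polynomials in the constants, with one variable
per instruction. For essential $g$ we have
$\alpha_g\,\partial M/\partial a_g=w_g\ell_g$ and $Da_g=\alpha_gDa_f$. For all
other $g$ we have $Da_g=0$. The chain rule gives~\eqref{eq:factor}.

Now fix $H\in\HH$ and put $U=\Fix(H)$. It remains to find rational subspaces
$E^f_H$ with $\mathsf L_fU\subset E^f_H$ and $\mathsf W_fE^f_H\subset U_\CC$.

\paragraph{An adversarial run}
Let $b_i$ be a rational basis of $U$. Take the input $u=\sum_i\xi_ib_i$, where
the real numbers $\xi_i$ are linearly independent over $\mathbb F$. We run the
program and record numbers $y_j$, $\eps_j$ and $\eta_j=y_j+\eps_j$ along the
way. Call $g$ \emph{active} if it is essential and its computed operand $v'_g$
is nonzero.
\begin{itemize}
\item If $g$ is not active, set $v_g=z_g$.
\item If $g$ is active and $z_g=s_gy_j$ for a recorded $y_j$ and a sign $s_g$,
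 set $v_g=s_g\eta_j$.
\item Otherwise record a new $y_j=z_g$ and put $s_g=1$. Choose $\eps_j$ outside
 the $\mathbb F$-span of the $\xi_i$ and the earlier $\eps$'s, with
 $|\eps_j|\le\umach|y_j|/2$. Set $v_g=\eta_j$.
\end{itemize}
By induction, three properties hold at every stage. The $\xi_i$ and the
recorded $\eta_j$ are linearly independent over $\mathbb F$. They have the same
$\mathbb F$-span as the $\xi_i$ and $\eps_j$. Every computed value has algebraic
coordinates in the basis $(\xi_i,\eta_j)$.

For active $g$, some coordinate of $z_g$ in this basis is therefore
$a_g\alpha+\beta$, with $\alpha,\beta\in\mathbb A$ and $\alpha\ne0$. This
coordinate is transcendental. In particular $z_g\ne0$, so the choice of
$\eps_j$ is possible.

Let $\Lambda$ be the $\mathbb A$-span of all the $\xi_i$ and $\eta_j$. It
contains the inputs, all computed values, and $z_g$ for every inactive $g$. It
contains no $\pm y_j$. Define $\fl(\pm y_j)=\pm\eta_j$, and $\fl(x)=x$ for all
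other $x$. This map is a rounding that fixes $\Lambda$ pointwise. Hence $u$ is
a machine vector, and the run above is the run under this rounding.

\paragraph{The output side}
Let $I_j$ be the set of active $g$ with $z_g=\pm y_j$. The error committed at
$g\in I_j$ is $s_g\eps_j$. By linearity the output is exactly
\[
 Mu+\sum_j\eps_j\sum_{g\in I_j}s_gw_g ,
\]
and by hypothesis it lies in $U$. Apply any rational linear form that vanishes
on $U$, and compare the coefficients of $\eps_j$ over $\mathbb F$. Such forms
define $U$, so
\begin{equation}\label{eq:outside}
 \sum_{g\in I_j}s_gw_g\in U\qquad\text{for every }j.
\end{equation}

\paragraph{The input side}
Let $g,h\in I_j$, so that $s_gz_g=s_hz_h$. Comparing a transcendental
coordinate shows that $a_g$ and $a_h$ are equivalent. Thus $I_j$ lies in a
single set $f$. Moreover $z_g\in a_f\alpha_gv'_g+\Lambda$ and
$a_f\Lambda\cap\Lambda=\{0\}$, so $s_g\alpha_gv'_g=s_h\alpha_hv'_h$.

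The computed value of $\alpha_gv'_g$ is $\sum_i\ell_g(b_i)\xi_i$ plus an
$\mathbb F$-combination of the $\eps$'s. Comparing the coefficients of the
$\xi_i$ gives $s_g\ell_g=s_h\ell_h$ on $U$. In the same way, $\ell_g=0$ on $U$
if $g$ is essential but not active.

Let $E^f_H$ be spanned by the signed indicator vectors of the sets
$I_j\subset f$, that is, by the vectors with entry $s_g$ at $g\in I_j$ and $0$
elsewhere. This subspace is rational. The preceding paragraph gives
$\mathsf L_fU\subset E^f_H$, and~\eqref{eq:outside} gives
$\mathsf W_fE^f_H\subset U_\CC$. \qed

\paragraph{Polynomial programs (Remark~\ref{rem:robust})}
Suppose that a protecting program also has instructions $\fl(v'v''+v''')$.
Deleting the products $v'v''$ leaves a linear program for the derivative at $0$.
The proof above needs only that the adversarial run of this linear program ends
in $U$.

Choose $\theta>0$ so small that the intervals of radius $\theta$ about the
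$\pm y_j$ are disjoint from each other and from those about $0$ and about
$\pm v$, for all inputs and computed values $v$. For $t>0$ put
$\fl_t(x)=x\pm t\eps_j$ if $|x\mp ty_j|<t\theta$, and $\fl_t(x)=x$ otherwise.
This is a rounding, and $tu$ is a machine vector for it. By induction over the
instructions, as $t\to0$ each value of the polynomial program on input $tu$
equals $t$ times the corresponding value of the adversarial run, plus $O(t^2)$.
The output lies in $U$. Dividing by $t$ and letting $t\to0$ gives the claim.

\section{Proof of Lemma~\ref{lem:tri}}\label{app:tri}

Suppose $\delta<L/8$, so that $L\ge16$. Fix a wavenumber of the block and
divide all its slopes by one of them. This does not change the cross-ratios. We
obtain a set $Z$ of $L$th roots of unity that contains $1$ and a primitive
$L$th root.

The subgroup of $(\Z/L\Z)^\times$ that fixes all cross-ratios has order
$L/(2\delta)\ge8$. It meets the cyclic index-two subgroup $\{j\equiv1\bmod4\}$
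in a subgroup of order at least $4$, so it contains $1+L/2$ and $1+L/4$. Let
$\sigma$ and $\sigma'$ be the corresponding automorphisms.

The automorphism $\sigma$ negates the primitive $L$th roots in $Z$ and fixes
the other elements. Since it preserves all cross-ratios, it agrees on $Z$ with
a M\"obius map. If there were three elements of either kind, this map would be
$z\mapsto z$ or $z\mapsto-z$. That is impossible, because both kinds occur. So
$Z$ consists of two non-primitive roots $z_1,z_2$ and two primitive roots
$z_3,z_4$.

By~\eqref{eq:cr}, the invariance of $\lambda$ under negation of $z_3$ and $z_4$
means that $z_1z_2=-z_3z_4$. Then
\[
 1-2\lambda=\frac{1+p}{1-p}\cdot\frac{1+q}{1-q},\qquad
 p=\frac{z_2}{z_1},\quad q=\frac{z_4}{z_3}.
\]
The orders of $p$ and $q$ divide $L/2$, and $p/q=-(z_3/z_1)^2$ has order
exactly $L/2$. Hence exactly one of $p,q$ has order $L/2$. The automorphism
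$\sigma'$ negates that one and fixes the other. Negating $x\ne0,\pm1$ changes
the value of $(1+x)/(1-x)$. Since $\sigma'\lambda=\lambda$, the other factor
must vanish, so $p=-1$ or $q=-1$.

If $p=-1$, then $z_2=-z_1$ and $z_3z_4=z_1^2$. If $q=-1$, then $z_4=-z_3$ and
$z_1z_2=z_3^2$. In both cases $C$ is harmonic, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:mirror}}\label{app:mirror}

(i) Apply the one-dimensional splitting of Section~\ref{sec:split} along each
axis in turn, with the same program on every grid line. These steps and the
corresponding merges commute with all signed mirrors. They reduce the problem
to spaces $B_{n_1}\otimes\dots\otimes B_{n_d}$, on which $M$ is a real
polynomial in the $d$ shifts.

We show by induction on $r$ that any such polynomial $M'$ that commutes with
the mirrors of axes $1,\dots,r$ has a program, costing $O_r(1)$ FFT
convolutions, that protects the chosen classes of those axes. For $r=0$ use the
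FFT. If $n_r=2$, the mirrors of axis $r$ act as $\pm I$ and nothing more is
needed. Otherwise run Algorithm~\ref{alg:three} along axis $r$, with three
distinct centres that include the chosen ones. The convolution
$A=\tfrac12M'\Theta^{-1}$ commutes with the mirrors of the earlier axes, so we
may take for $\widetilde A$ the program supplied by induction. The proof of
Proposition~\ref{prop:three} holds for any program $\widetilde A$ that computes
$A$, so the classes of axis $r$ are protected. The remaining steps of the
algorithm commute with the mirrors of the earlier axes, so those classes stay
protected.

(ii) Apply Lemma~\ref{lem:factor} to these $4d$ classes. An endomorphism of the
system $V_\CC$ preserves both eigenspaces of $R_{i,0}$ and of $R_{i,-1}$. It
therefore commutes with their product, a unit translation along axis $i$. So it
is diagonal in the basis $e_k$. Let $\beta_f$ be the symbol of
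$\mathsf W_f\mathsf L_f$. Then~\eqref{eq:span} holds for every $k$.

Morphisms between rational systems are the solutions of rational linear
equations, so every real morphism is a limit of rational ones. Choose rational
morphisms $\mathsf L',\mathsf W'$ so close to $\mathsf L_f,\mathsf W_f$ that
the symbol $\beta'$ of $\mathsf W'\mathsf L'$ is nonzero wherever $\beta_f$ is.
Rationality gives $\beta'(jk)=\sigma_j\beta'(k)$ for odd $j$. Hence
\begin{equation}\label{eq:orbits}
 \dim E^f\ge\operatorname{rank}\mathsf W'\mathsf L'
 \ge\sum_{O:\ \beta_f|_O\ne0}|O|,
\end{equation}
where $O$ runs over the orbits $\{jk:j\text{ odd}\}$.

The $N^d/2$ wavenumbers with $|k|^2$ odd form $N^{d-1}$ orbits of size $N/2$.
The representative of $jk$ in $(-N/2,N/2]^d$ has squared length congruent to
$j^2|k|^2$ modulo $2N$. For odd $j,j'$, the congruence $j^2\equiv j'^2\pmod{2N}$
forces $j\equiv\pm j'\pmod N$. Each of these orbits therefore contains $N/4$
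distinct radii. By~\eqref{eq:span} and genericity, at least $N/4$ of the
$\beta_f$ are nonzero on it. Summing~\eqref{eq:orbits} over $f$ gives at least
$N^{d-1}\cdot(N/2)\cdot(N/4)=N^{d+1}/8$ essential multiplications.

(iii) Take the program of Proposition~\ref{prop:full} for $2^{-d}M$, and
apply~\eqref{eq:double} successively with $R_{1,0},\dots,R_{d,0}$. Each of
these mirrors commutes with $M$ and normalizes the group generated by the
translations and the preceding mirrors. \qed

\end{document}
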